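# The Price of One Round in Byzantine-Robust Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustered Federated Learning, the center machine can form the clusters from a single upload, or it can broadcast models and let each worker machine choose one. Tao, Yang and Kulkarni (2023) argue for the second design, partly because local estimates need not be sub-Gaussian. We ask whether this is a weakness of every one-round protocol, whatever the machines upload. Suppose the data have bounded covariance, each machine has signal-to-noise ratio $\lambda$, and each uploads $B$ bits per coordinate. We prove that, in high dimension $d$ and with many machines, the best one-round misclustering rate is
$$\exp\Big(-\Theta\big(\min\{\lambda,\ \lambda B,\ \sqrt{\lambda B\log(e+\lambda/B)}\}\big)\Big).$$
A message the size of one model therefore gives the exponent $\sqrt{\lambda\log\lambda}$, and the optimal exponent $\Theta(\lambda)$ costs $\Theta(d\lambda)$ bits per machine. With a second round, $O(d/\lambda)$ uploaded bits suffice. Our protocols need no initialization and tolerate any Byzantine fraction below the fraction of the smallest cluster. The lower bound holds with two clusters and no Byzantine machines.

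## 1 Introduction

Federated Learning trains models on data that stay on many worker machines. Uploads are expensive, some machines may be Byzantine, and the normal machines may not share a learning task. Clustered Federated Learning models the last difficulty by placing the normal machines in $k$ unknown clusters, each with its own distribution.

There are two standard ways to find the clusters. In the Three-Stage Algorithm of Ghosh et al. [1], each machine uploads its empirical risk minimizer (ERM), and the center machine clusters these vectors once. In the Iterative Federated Clustering Algorithm (IFCA) [2] and its Byzantine-robust version by Tao, Yang and Kulkarni [3], the center machine broadcasts $k$ models and each machine picks its own cluster.

Tao et al. compare the upper bounds known for the two algorithms. They also note that [1] assumes sub-Gaussian ERMs, which fails for Poisson data. This leaves open whether the fault lies with the ERM or with the single round. A machine could upload something else. Its difficulty is that it must compress its data before it learns which direction separates the clusters.

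In this work, we determine the cost of that difficulty, up to constants in the exponent. Let $\lambda=n\Delta^2/\sigma^2$, where $n$ is the local sample size, $\Delta$ the separation and $\sigma^2$ the variance bound. In high dimension, the conclusions are as follows.

- With $O(d)$ bits, a one-round protocol can reach the rate $e^{-\Theta(\sqrt{\lambda\log\lambda})}$ and no better. Uploading exact ERMs cannot beat order $1/\lambda$.
- The rate $e^{-\Theta(\lambda)}$ requires order $\lambda$ bits per coordinate. Thus the $\Theta(\lambda)$ block means of a median-of-means estimator cannot be replaced by a summary with $o(d)$ bits per block.
- The loss disappears with a second round, or if all one-dimensional projections of the data are sub-exponential. It persists if only the coordinates have light tails, which is what [3] assumes.

## 2 Related work

**Clustering in Federated Learning:** One-round methods include [1, 4]. Iterative methods include [2, 3, 5, 6]. For a single sub-Gaussian observation per machine, Lu and Zhou [7] obtain a misclustering rate exponential in the signal-to-noise ratio. Zhu et al. [8] give nearly optimal Byzantine-robust rates for one cluster under bounded covariance. We know of no earlier bound on the misclustering rate that applies to all one-round protocols with a given message length.

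**Heavy-tailed mean estimation:** Median-of-means goes back to Nemirovsky and Yudin [9]. Catoni [10] showed with three-point distributions that Chebyshev's inequality is essentially sharp for the sample mean, and our hard distributions build on his example. The multivariate estimators of [11, 12] have Euclidean error $O(\sigma\sqrt{(d+\log(1/\delta))/n})$ with probability $1-\delta$. The direction-dependent bound of [13] also keeps a trace term. These guarantees identify the cluster when $\lambda\gtrsim d$. We study the opposite regime.

**Communication constraints:** Optimal sketches of inner products, including the dependence on the failure probability, are studied in [14, 15]. Distributed estimation and testing of correlations are studied in [16, 17]. The term $\lambda B$ in our exponent is of this known type and already arises for Gaussian data. The square-root term is the new one.

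We borrow three tools. The sign sketch appears in [18, 19]. The search for cluster centers follows the resilience argument of [20]. The use of Talagrand's inequality [21] in communication converses appears in [22, 23].

## 3 Problem formulation

There are $m$ worker machines. A fixed set of at most $\alpha m$ of them is Byzantine. These machines see all data and all randomness, and send arbitrary messages. The others form clusters $S_1^*,\dots,S_k^*$, each of size at least $pm$, where $k\ge2$ and $\alpha<p$. A machine in $S_j^*$ independently draws $n$ i.i.d. points from a distribution $\mathcal D_j^*$ on $\mathbb R^d$ with mean $\theta_j^*$.

This is the mean estimation example of [3]. Our upper bounds also apply to their linear model, by taking $yx$ as the data point.

In a *one-round protocol*, each normal machine sends $\ell=Bd$ bits. The message is a function of its data, its index, and a public random seed independent of the data. The center machine then outputs labels $\hat j_1,\dots,\hat j_m\in[k]$. The protocol may depend on all numerical parameters of the problem. Its *misclustering rate* is
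$$\operatorname{err}=\sup\ \mathbb E\Big[\min_{\tau}\frac1m\sum_{j=1}^k\#\{i\in S_j^*:\hat j_i\ne\tau(j)\}\Big].$$
The minimum is over permutations of $[k]$. The supremum is over partitions, attacks, and distributions satisfying Assumption 5.1 below, which specifies $\sigma$ and $\Delta$.

We write
$$\lambda=\frac{n\Delta^2}{\sigma^2},\qquad L=\log\Big(e+\frac\lambda B\Big),\qquad \mathcal E=\min\{\lambda,\ \lambda B,\ \sqrt{\lambda BL}\}.$$
Logarithms are natural and $\|\cdot\|$ is the $\ell_2$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 Algorithm

Each machine divides its bit budget among $K$ block means. More blocks protect better against heavy tails, but leave fewer bits for each block. Once the center machine knows a direction of interest, it takes the median of the decoded blocks along that direction.

**Definition 4.1** (Sign sketch). Let $w\in\mathbb R^d$ with $\|w\|\le r$, and put $\tilde w=(w,\sqrt{r^2-\|w\|^2})$. Given independent public vectors $g_1,\dots,g_{\ell'}\sim\mathcal N(0,I_{d+1})$, the $\ell'$-bit sketch of radius $r$ consists of the signs $\xi_l=\operatorname{sign}\langle g_l,\tilde w\rangle$. Its decoding $\hat w$ consists of the first $d$ coordinates of
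$$\frac{r\sqrt{\pi/2}}{\ell'}\sum_{l=1}^{\ell'}\xi_lg_l.$$

**Definition 4.2** (Label rule). Let $\theta_1,\dots,\theta_k$ be distinct, and let $v_{jj'}$ be the unit vector from $\theta_j$ to $\theta_{j'}$. An odd function $\mu$ on the unit sphere receives label $j$ if
$$\mu(v_{jj'})<\big\langle(\theta_j+\theta_{j'})/2,\ v_{jj'}\big\rangle\quad\text{for all }j'\ne j.$$
At most one $j$ qualifies. If none does, the label is arbitrary.

The median of an even number of values is the midpoint of the middle two. For a small absolute constant $c_0$, set
$$J=\lfloor\lambda/2\rfloor,\qquad K=\max\{1,\lfloor c_0\mathcal E/L\rfloor\},\qquad b=\lfloor J/K\rfloor,$$
$$R=300\Delta\sqrt d,\qquad r=3R/\sqrt b,\qquad t=\frac{(p-\alpha)m}{3k}.$$
Let $\mathcal G$ be a maximal $(\Delta/20)$-separated subset of the ball of radius $\sigma\sqrt{d/n}$ about the origin. Let $\mathcal V$ be the set of unit vectors pointing from one point of $\mathcal G$ to another.

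**Algorithm 1: Byzantine-robust clustering from sketched block means**

*Normal machine $i$:*

1. Form $2J$ disjoint mini-batches of size $\lfloor n/(2J)\rfloor$. Keep the mini-batch means of norm at most $R$. If fewer than $J$ are kept, send arbitrary bits and skip steps 2 and 3.
2. Average the first $Kb$ kept means in groups of $b$, obtaining $W_{i1},\dots,W_{iK}$. Replace by $0$ any of these with norm above $r$.
3. Send a $\lfloor\ell/K\rfloor$-bit sketch of radius $r$ of each $W_{ia}$. All sketches use independent Gaussian vectors.

*Center machine:*

4. Decode the sketches and define $\mu_i(v)=\operatorname{med}\{\langle\hat W_{ia},v\rangle:a\in[K]\}$.
5. Find $\hat\theta_1,\dots,\hat\theta_k\in\mathcal G$ and disjoint sets $T_1,\dots,T_k$, covering all but at most $\alpha m$ machines, such that
$$\#\{i\in T_j:|\mu_i(v)-\langle\hat\theta_j,v\rangle|>\Delta/10\}\le t\quad\text{for all }j\in[k],\ v\in\mathcal V.$$
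If there is no solution with distinct models, output arbitrary labels.
6. Assign labels by one of two options.
   - **Option I (one round):** Apply the label rule to each $\mu_i$.
   - **Option II (two rounds):** Broadcast the models. Each machine splits its data into $\lfloor c_0\lambda\rfloor$ equal blocks, dropping any remainder. It applies the label rule to the directional median of the exact block means, and returns its label.

## 5 Theoretical guarantees

The following assumptions hold throughout.

**Assumption 5.1** (Distributions). Each $\mathcal D_j^*$ has covariance at most $\sigma^2I$, and $\|\theta_j^*\|\le\sigma\sqrt{d/n}$. For $j\ne j'$, we have $\|\theta_j^*-\theta_{j'}^*\|\ge\Delta$.

**Assumption 5.2** (Regime). We have $\lambda_0\le\lambda\le\min\{n/100,\ d/4\}$, where $\lambda_0$ is a sufficiently large absolute constant.

The norm bound follows from the normalization $\|\theta_j^*\|\le1$ of [3] once $d\ge n/\sigma^2$. Note that $\sigma\sqrt{d/n}=\Delta\sqrt{d/\lambda}$.

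### 5.1 Analysis of Algorithm 1

**Theorem 5.3.** Suppose
$$\mathcal E\ge C\log\frac{k}{p-\alpha}\qquad\text{and}\qquad m\ge\frac{Ckd\log d}{p-\alpha}.$$
Then Algorithm 1 satisfies
$$\operatorname{err}\le e^{-c\mathcal E}+\frac{3kd}m\quad\text{with Option I},\qquad \operatorname{err}\le e^{-c\lambda}+\frac{3kd}m\quad\text{with Option II}.$$

The proof is in Appendix A. For fixed $k$ and $p-\alpha$ and large $\lambda$, the condition on $\mathcal E$ holds with $\ell=O(d/\lambda)$. Option II reuses the data of the first round, so it needs no re-sampling.

### 5.2 Lower bound for one-round protocols

For the rest of this section, take $k=2$, $p=1/3$ and $\alpha\le1/4$.

**Theorem 5.4.** If $m\ge C\lambda$, every one-round protocol has $\operatorname{err}\ge e^{-C\Psi}$, where
$$\Psi=1+\min\Big\{\lambda,\ \ \lambda B+\frac{\lambda^2}d,\ \ \min_{s\in\mathbb N,\ 1\le s\le\lambda}\Big[s\log\frac{e\lambda}s+\frac{\lambda B}s+\frac{\lambda^4}{s^2d}\Big]\Big\}.$$
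This holds even if there are no Byzantine machines, $\theta_1^*=-\theta_2^*$, and the center machine is told both distributions.

The proof is in Appendix B. The three terms in brackets have the following meaning. With probability $e^{-O(s\log(e\lambda/s))}$, a machine draws $s$ large points that exactly cancel the signal in its sample mean. Its label can still be read from a certain contrast of its samples, but the machine does not know which contrast. Its bits must serve all contrasts, and so contribute only $O(\lambda B/s)$ to the exponent. The last term accounts for what the machine can detect about the contrast on its own.

**Corollary 5.5.**

(a) Suppose $\mathcal E\ge C$, and either $\ell\ge\lambda^3$ or $d\ge\lambda^4$. For all sufficiently large $m$, the optimal one-round misclustering rate lies between $e^{-C\mathcal E}$ and $e^{-c\mathcal E}$.

(b) For each $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ with the following property. If $\lambda\ge C_\epsilon$, $d\ge C_\epsilon\lambda$ and $m\ge C\lambda$, every one-round protocol with $\operatorname{err}\le e^{-\epsilon\lambda}$ has $\ell\ge c_\epsilon d\lambda$.

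In the setting of (a) with $B\ge1$, the local sample size needed for misclustering rate $\delta$ is therefore
$$n\asymp\frac{\sigma^2}{\Delta^2}\left(\log\frac1\delta+\frac{\log^2(1/\delta)}{B\log\big(e+\log(1/\delta)/B\big)}\right).$$
A second round removes the second term.

### 5.3 Comparison with existing algorithms

The next result shows which features of the problem cause the loss.

**Proposition 5.6.** Let $m\ge C\lambda$.

(a) Every method that sees only the local sample means has $\operatorname{err}\ge c/\lambda$, even if it receives them exactly.

(b) Restrict to distributions whose centered projections on all unit vectors are $\sigma$-sub-exponential. Then some one-round protocol satisfies the Option I statement of Theorem 5.3 with $\mathcal E$ replaced by $\lambda\min\{1,B\}$.

(c) Restrict instead to distributions whose coordinates are $\sigma$-sub-Gaussian and have absolute skewness at most $C$. If $d\ge(n\lambda)^2$, every one-round protocol still has $\operatorname{err}\ge e^{-C(1+\mathcal E)}$.

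Corollary 5.5 and Proposition 5.6 are proved in Appendix C. Part (a) covers the Three-Stage Algorithm with any clustering routine. By (b), Poisson data with independent coordinates and rates of constant order are no obstacle to one-round clustering. By (c), there is an obstacle under the coordinate-wise tail assumptions of [3].

For large $d$ and $m$, the rates are as follows.

| Protocol | Upload per machine | Misclustering rate |
|---|---|---|
| One round, ERMs | unlimited precision | $\Omega(1/\lambda)$ |
| One round, optimal | $\Theta(d)$ bits | $e^{-\Theta(\sqrt{\lambda\log\lambda})}$ |
| One round, optimal | $\Theta(d\lambda)$ bits | $e^{-\Theta(\lambda)}$ |
| Two rounds | $O(d/\lambda)$ bits | $e^{-\Theta(\lambda)}$ |

The two-round protocol also uses one broadcast of $O(d\log d)$ bits. The misclustering bound proved in [3] comes from Chebyshev's inequality and decays as $1/n$.

## 6 Limitations and future directions

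Step 5 is an exhaustive search. It can be skipped if the center machine holds models within $\Delta/4$ of the truth, as assumed in [3], and all other steps take polynomial time. The exponent is not determined for every $B$ when both $d<\lambda^4$ and $\ell<\lambda^3$, although Corollary 5.5(b) applies from $d\gtrsim\lambda$ onward. We have not optimized the dependence on $m$, and we report no experiments. It remains open whether Option I can be extended to general strongly convex losses, where a data point need not give an unbiased estimate of the minimizer.

# Appendix

## A Proof of Theorem 5.3

We first show that one message is accurate along any fixed direction. We then show that the center machine can find the right directions.

### A.1 One-machine analysis

We use the usual bound for medians. If each of $K$ independent variables leaves an interval with probability at most $\epsilon$, their median leaves it with probability at most
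$$(4\epsilon)^{K/2}.\tag{1}$$

**Claim A.1.** In Definition 4.1, for every unit vector $v$ and $x>0$,
$$\mathbb P(|\langle\hat w-w,v\rangle|>x)\le2e^{-c\ell'x^2/r^2}.$$

*Proof.* Rotation invariance gives $\mathbb E[\xi_lg_l]=\sqrt{2/\pi}\,\tilde w/r$, so $\mathbb E\hat w=w$. The variables $\xi_l\langle g_l,(v,0)\rangle$ are independent, and their absolute values are those of standard Gaussians. Hoeffding's inequality for sub-Gaussian variables gives the claim. ∎

**Lemma A.2.** If $\mathcal E\ge C$, then for every $i\in S_j^*$ and every fixed unit vector $v$,
$$\mathbb P\big(|\mu_i(v)-\langle\theta_j^*,v\rangle|>\Delta/20\big)\le e^{-c\mathcal E}.$$

*Proof.* Write $\theta=\theta_j^*$. We have $K\le J$ and $K\le\mathcal E\le\lambda B\le\ell$. Hence
$$\frac{\lambda}{8K}\le b\le\lambda\le d,\qquad\Big\lfloor\frac\ell K\Big\rfloor\ge\frac\ell{2K}.$$

*Mini-batches.* A mini-batch has at least $n/(2\lambda)$ points. Its mean $Y$ therefore has covariance at most $2\Delta^2I$, and $\mathbb E\|Y\|^2\le3\Delta^2d$. By Markov's inequality, it is discarded with probability $q\le1/30000$. Fewer than $J$ means are kept with probability at most $(4q)^J\le e^{-\lambda}$.

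Condition on which mini-batches are kept, and suppose there are at least $J$. The kept means are i.i.d., with some mean $\theta'$ and covariance $\Sigma'\preceq2\Delta^2I/(1-q)\preceq3\Delta^2I$. Cauchy–Schwarz in each direction gives
$$\|\theta'-\theta\|\le\frac{\sqrt{2q}\,\Delta}{1-q}\le\frac\Delta{60}.$$

*One block.* Before the replacement in step 2, write $W=\theta'+\frac1b\sum_{l=1}^bZ_l$. The $Z_l$ are i.i.d. and centered, with $\|Z_l\|\le2R$. By Chebyshev's inequality, $|\langle W-\theta',v\rangle|\le\Delta/60$ except with probability $C/b$.

Next,
$$\Big\|\sum_lZ_l\Big\|^2\le4bR^2+\sum_{l\ne l'}\langle Z_l,Z_{l'}\rangle.$$
The last sum has mean zero and variance $2b(b-1)\operatorname{tr}(\Sigma'^2)\le18b^2d\Delta^4$. It exceeds $bR^2$ with probability at most $1/d\le1/b$. Also $\|\theta'\|\le2\Delta\sqrt{d/b}$. So, except with probability $1/b$,
$$\|W\|\le(\sqrt5+1/150)R/\sqrt b\le r,$$
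and the block is not replaced.

Applying Claim A.1 with $x=\Delta/60$, we obtain
$$\mathbb P\big(|\langle\hat W-\theta,v\rangle|>\Delta/20\big)\le\epsilon_K:=\frac{CK}\lambda+2e^{-c\lambda B/K^2}.$$
These constants do not depend on $c_0$, and the $K$ decoded blocks are independent.

*The median.* Suppose first that $c_0\mathcal E\ge L$, so that $c_0\mathcal E/(2L)\le K\le c_0\mathcal E/L$. Using the definition of $\mathcal E$ and $e^L\le4\max\{1,\lambda/B\}$, we get
$$\frac{\lambda B}{K^2}\ge\frac L{c_0^2},\qquad\frac K\lambda\le c_0\min\{1,\sqrt{B/\lambda}\}\le2c_0e^{-L/2}.$$
For small $c_0$, this gives $4\epsilon_K\le e^{-L/2}$. By (1), the median fails with probability at most $e^{-KL/4}\le e^{-c_0\mathcal E/8}$.

Suppose instead that $c_0\mathcal E<L$, so that $K=1$. Since $\lambda B\ge1$, we have $L\le3\log\lambda$. Thus $\epsilon_1\le Ce^{-c_0\mathcal E/3}+2e^{-c\mathcal E}$.

In both cases, adding $e^{-\lambda}$ and using $C\le\mathcal E\le\lambda$ proves the lemma. ∎

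### A.2 Analysis of the center machine

Let $\epsilon=e^{-c\mathcal E}$ be the bound in Lemma A.2. By hypothesis, $\epsilon\le(p-\alpha)/(12k)$. Call a normal machine *inaccurate along $v$* if the event in that lemma occurs. Recall that a sum $H$ of independent indicators satisfies $\mathbb Ee^H\le e^{2\mathbb EH}$.

*Finding the models.* A volume bound gives $\log|\mathcal V|\le Cd\log d$. The probability that some $v\in\mathcal V$ has more than $t$ inaccurate normal machines is at most
$$|\mathcal V|e^{2m\epsilon-t}\le|\mathcal V|e^{-t/2}\le e^{-d}.$$
Assume that this does not happen. Choose $\tilde\theta_j\in\mathcal G$ within $\Delta/20$ of $\theta_j^*$. The models $\tilde\theta_j$ and the sets $S_j^*$ then solve step 5.

Now take any solution, and fix $j$. At least $(p-\alpha)m$ members of $S_j^*$ are covered, so $|S_j^*\cap T_{j'}|\ge3t$ for some $j'$. If $\hat\theta_{j'}\ne\tilde\theta_j$, let $v\in\mathcal V$ be the direction between them. For all but at most $2t$ machines in the intersection, $\mu_i(v)$ is within $\Delta/10$ of both $\langle\tilde\theta_j,v\rangle$ and $\langle\hat\theta_{j'},v\rangle$. Therefore $\|\hat\theta_{j'}-\tilde\theta_j\|\le\Delta/5$, and
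$$\|\hat\theta_{j'}-\theta_j^*\|\le\Delta/4.$$
By separation, $j\mapsto j'$ is a permutation. This holds for all Byzantine messages.

*Assigning labels.* Fix a tuple $(\theta_j)\in\mathcal G^k$ with $\|\theta_j-\theta_j^*\|\le\Delta/4$ for every $j$. By the volume bound, there are at most $11^{kd}$ such tuples. For $j'\ne j$,
$$\Big\langle\frac{\theta_j+\theta_{j'}}2-\theta_j^*,\ v_{jj'}\Big\rangle=\frac{\|\theta_{j'}-\theta_j^*\|^2-\|\theta_j-\theta_j^*\|^2}{2\|\theta_{j'}-\theta_j\|}\ge\frac{\|\theta_{j'}-\theta_j^*\|-\|\theta_j-\theta_j^*\|}2\ge\frac\Delta4.$$
A machine in $S_j^*$ thus receives label $j$ unless it is inaccurate along some $v_{jj'}$. The number $H$ of mislabeled normal machines is a sum of independent indicators with mean at most $mk\epsilon$. By Jensen's inequality,
$$\mathbb E\max_{\text{tuples}}H\le\log\sum_{\text{tuples}}\mathbb Ee^H\le3kd+2mk\epsilon.$$
The maximum covers whichever tuple the Byzantine machines induce. Hence
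$$\operatorname{err}\le2k\epsilon+3kd/m+e^{-d}.$$
Since $d\ge\mathcal E\ge C\log k$, this proves the bound for Option I.

For Option II, Chebyshev's inequality shows that an exact block mean deviates by more than $\Delta/20$ along a fixed direction with probability at most $800c_0$. By (1), the median does so with probability at most $e^{-c\lambda}$. Repeating the labeling argument with this value in place of $\epsilon$ completes the proof. ∎

## B Proof of Theorem 5.4

### B.1 Reduction to one machine

The main step says that a short message hardly notices a rank-one shift whose direction in sample space is random. For $0<A\le d$, put
$$\nu_A=\mathcal N\Big(0,\ \frac{d+2A}{(d+A)^2}I_d\Big).$$

**Claim B.1.** Let $G$ be a standard Gaussian matrix with $d$ columns, and let $f$ be a measurable function taking at most $2^\ell$ values. Let $a$ be a random vector, with one entry per row of $G$, such that $\|a\|^2=A$ and $\mathbb Eaa^\top\preceq\kappa I$. Write $Q$ for the law of $f(G)$, and $P_{a,u}$ for the law of $f(G+au^\top)$ at fixed $a,u$. If $U\sim\nu_A$ is independent of $a$, then
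$$\mathbb E\operatorname{KL}(Q\,\|\,P_{a,U})\le\kappa B+\frac{A^2}{4d}.$$

We prove the claim in Appendix B.3.

Call $u\in\mathbb R^d$ *typical* if $1/2\le\|u\|\le2$ and $\|u\|_\infty\le2\sqrt{(\log d)/d}$. The coordinates of $\nu_A$ have variance between $3/(4d)$ and $1/d$. Since $d\ge4\lambda_0$ is large, $U$ is typical with probability at least $1/2$.

**Lemma B.2.** For each typical $u$, let $\mathcal D_u$ have mean $\Delta u$ and covariance at most $\sigma^2I$. Suppose that, as measures,
$$\mathcal D_u^{\otimes n}\ge\varphi\cdot\operatorname{Law}\big(F(G+au^\top,Z)\big).$$
Here $G$ and $a$ are as in Claim B.1 with $A\le d$, and $G,a,Z$ are independent. Their laws, the map $F$ and the number $\varphi$ do not depend on $u$. Then every one-round protocol satisfies
$$\operatorname{err}\ge\frac\varphi{16}\exp\Big(-4\kappa B-\frac{A^2}d\Big)-2e^{-m/18}.$$

*Proof.* Draw $U$ from $\nu_A$ conditioned on being typical. The pair $\mathcal D_U,\mathcal D_{-U}$ satisfies Assumption 5.1, because $d\ge4\lambda$. Assign each machine to one of the two by an independent fair coin. Reveal $U$ to the center machine, and include all randomness of the protocol in the seed.

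*One label.* Fix a machine $i$, the seed and $U$. Let $P^\pm$ be the law of its message on the data $F(G\pm aU^\top,Z)$. Let $Q$ be the law of its message on $F(G,Z)$, and put $D^\pm=\operatorname{KL}(Q\|P^\pm)$. By Cauchy–Schwarz and then Jensen's inequality under $Q$,
$$\sum_x\min\{P^+(x),P^-(x)\}\ge\frac12\Big(\sum_x\sqrt{P^+(x)P^-(x)}\Big)^2\ge\frac12e^{-D^+-D^-}.$$
The true message laws dominate $\varphi P^+$ and $\varphi P^-$. So the Bayes error $e_i$ for this machine's label is at least $\frac\varphi4e^{-D^+-D^-}$.

Apply Claim B.1 for each value of the seed and of $Z$, and use the joint convexity of KL divergence to average over $a$ and $Z$. The law $\nu_A$ is symmetric, and conditioning on typicality at most doubles a nonnegative expectation. Hence $\mathbb E[D^++D^-]\le4\kappa B+A^2/d$. Jensen's inequality gives
$$\mathbb Ee_i\ge\frac\varphi4\exp(-4\kappa B-A^2/d).$$

*All labels.* Given $U$, the seed and all messages, the true labels are independent. Let $q_i$ be the conditional probability that $\hat j_i$ is wrong, and let $H$ count the wrong labels. After the best permutation, the number of errors is $\min\{H,m-H\}\ge H(m-H)/m$. The conditional expectation of $H(m-H)$ is
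$$\frac12\sum_{i\ne i'}\big[q_i(1-q_{i'})+(1-q_i)q_{i'}\big]\ge\frac{m-1}2\sum_i\min\{q_i,1-q_i\}.$$
By Hoeffding's inequality, both clusters have size at least $m/3$ except with probability $2e^{-m/18}$. Therefore
$$\operatorname{err}\ge\frac14\min_i\mathbb Ee_i-2e^{-m/18},\tag{2}$$
which proves the lemma. ∎

### B.2 Hard distributions

For each candidate $\psi$ in the minimum defining $\Psi$, we show that
$$\operatorname{err}\ge e^{-C(1+\psi)}-2e^{-m/18}.$$
The smallest candidate is at most $\lambda$, so the last term is absorbed when $m\ge C\lambda$.

*First candidate.* Use $\mathcal N(\pm\Delta v,\sigma^2I)$ for a fixed unit vector $v$. Even with all the data, the Bayes error is $\mathbb P(\mathcal N(0,1)>\sqrt\lambda)\ge e^{-\lambda}$. Now apply (2).

*Second candidate.* Use $\mathcal D_u=\mathcal N(\Delta u,\sigma^2I)$. Lemma B.2 applies with $a=(\Delta/\sigma)\mathbf 1\in\mathbb R^n$, $A=\kappa=\lambda$ and $\varphi=1$.

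*Third candidate.* Fix an integer $1\le s\le\lambda$, and set
$$N=\lceil15\lambda\rceil,\qquad\rho=N/n\le0.16,\qquad h=N/s,\qquad w=\rho/h^2.$$
A point from $\mathcal D_u$ equals $0$ with probability $1-\rho-2w$. Otherwise it equals
$$\frac\Delta\rho(g+\zeta u),\qquad g\sim\mathcal N(0,I_d).$$
The type $\zeta$ is independent of $g$. The types $1,h,-h$ have overall probabilities $\rho,w,w$.

The mean is $\Delta u$. For typical $u$, the second moment in any unit direction is at most
$$\frac{\Delta^2}{\rho^2}\big[(\rho+2w)+4(\rho+2wh^2)\big]\le\frac{15\Delta^2}\rho\le\sigma^2.$$

Consider the event that exactly $N$ points have type $1$, exactly $s$ have type $-h$, and none has type $h$. Let $\varphi$ be its probability. Since $N$ is both the mean and the mode of $\operatorname{Bin}(n,\rho)$, Chebyshev's inequality shows that the first requirement has probability at least $1/(7\sqrt N)$.

Given the positions of type $1$, each other point has each large type with probability $w'=w/(1-\rho)\le1/4$. Moreover, $(n-N)w'=s^2/N\le s$. Hence
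$$\varphi\ge\frac1{7\sqrt N}\binom{n-N}s(w')^s(1-2w')^{n-N}\ge\frac1{7\sqrt N}\Big(\frac sN\Big)^se^{-4s}\ge e^{-Cs\log(e\lambda/s)}.$$
The last step uses $s\log(e\lambda/s)\ge\log(e\lambda)$.

On this event, let $Z$ be the set of the $N+s$ positions that have a type. The corresponding rows of the data matrix form $(\Delta/\rho)(G+au^\top)$. Here $a$ is a uniformly random arrangement of $N$ entries $1$ and $s$ entries $-h$, independent of $Z$ and $G$. Its entries sum to zero, so
$$A=\frac{N(N+s)}s\le\frac{512\lambda^2}s,\qquad\mathbb Eaa^\top=\frac A{N+s-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{N+s}\Big)\preceq\frac{32\lambda}sI.$$
If $A\le d$, Lemma B.2 gives the required bound. If $A>d$, then $\lambda^4/(s^2d)\ge\lambda/512$, and the bound follows from the first candidate. ∎

### B.3 Proof of Claim B.1

Let $\gamma$ be the law of $G$. Talagrand's inequality [21] states that any probability measure $\gamma'$ can be coupled with $\gamma$ so that the expected squared Euclidean distance is at most $2\operatorname{KL}(\gamma'\|\gamma)$.

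Apply it to $\gamma$ conditioned on $f=x$, whose divergence from $\gamma$ is $\log(1/Q(x))$. Mixing the couplings over $x\sim Q$ gives standard Gaussian matrices $G,G'$ such that $G'$ is independent of $f(G)$ and
$$\mathbb E\|G-G'\|_F^2\le2\sum_xQ(x)\log\frac1{Q(x)}\le2\ell.\tag{3}$$
This coupling does not depend on $a$.

Fix $a$. We compare two laws for a pair $(X,U)$.

Under the first law $\mathsf P$, take $U\sim\mathcal N(0,I_d/d)$ independent of $G$, and put $X=G+aU^\top$. The columns of $X$ are independent with law $\mathcal N(0,I+aa^\top/d)$. The conditional law of $U$ given $X$ is
$$\mathsf K_X=\mathcal N\Big(\frac{X^\top a}{d+A},\ \frac{I_d}{d+A}\Big).$$

Under the second law $\mathsf Q$, put $X=G$ and draw $U$ from $\mathsf K_{G'}$. Then $U\sim\nu_A$, and $U$ is independent of $f(X)\sim Q$.

With $\eta=A/d$, the divergence between the marginals of $X$ is
$$\operatorname{KL}(\mathsf Q_X\|\mathsf P_X)=\frac d2\Big(\log(1+\eta)-\frac\eta{1+\eta}\Big)\le\frac{A^2}{4d}.$$
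By the chain rule and convexity,
$$\operatorname{KL}(\mathsf Q\|\mathsf P)\le\frac{A^2}{4d}+\mathbb E\operatorname{KL}(\mathsf K_{G'}\|\mathsf K_G)=\frac{A^2}{4d}+\frac{\mathbb E\|(G-G')^\top a\|^2}{2(d+A)}.$$
On the other hand, apply data processing to $(f(X),U)$, and then the chain rule with $U$ first. This gives
$$\operatorname{KL}(\mathsf Q\|\mathsf P)\ge\mathbb E_{U\sim\nu_A}\operatorname{KL}(Q\|P_{a,U}).$$
Finally, average over $a$, independently of $(G,G')$. By (3), $\mathbb E\|(G-G')^\top a\|^2\le2\kappa\ell$, and the claim follows. ∎

## C Comparison of error rates

### C.1 Proof of Corollary 5.5

(a) The upper bound is Theorem 5.3. For the lower bound, we show that $\Psi\le C(1+\mathcal E)$. If $\ell\ge\lambda^3$ or $d\ge\lambda^4$, then
$$\frac{\lambda^2}d\le1+\lambda B,\qquad\frac{\lambda^4}{s^2d}\le1+\frac{\lambda B}s.$$
This settles the cases $\mathcal E=\lambda$ and $\mathcal E=\lambda B$.

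In the remaining case, $x=\mathcal E/L=\sqrt{\lambda B/L}$ lies in $(1,\lambda)$. Take $s=\lfloor x\rfloor$. Then $\lambda B/s\le2\mathcal E$, and
$$s\log\frac{e\lambda}s\le x\log\big(e\sqrt{\lambda L/B}\big)\le2xL=2\mathcal E.$$

(b) Take $s=\lceil\beta\lambda\rceil$, where $1/\lambda\le\beta\le1/2$. Theorem 5.4 gives
$$\frac{\epsilon\lambda}C\le1+2\beta\lambda\log\frac e\beta+\frac B\beta+\frac{\lambda^2}{\beta^2d}.$$
Choose $\beta$ small in terms of $\epsilon$, and then choose $C_\epsilon$ large. The three terms other than $B/\beta$ then sum to at most $\epsilon\lambda/(2C)$. Hence $B\ge\beta\epsilon\lambda/(2C)$. ∎

### C.2 Proof of Proposition 5.6

For (a) and (c), we use a second family. Fix an integer $1\le s\le\lambda$, and let $w=s^2/(16n\lambda)$. Let $\mathcal D_u$ be the law of
$$\frac\sigma2g+\zeta\Delta u,\qquad g\sim\mathcal N(0,I_d).$$
Here $\zeta$ is independent of $g$. It takes each value $1\pm n/s$ with probability $w$, and equals $1$ otherwise. The mean is $\Delta u$. For $\|u\|\le2$, the covariance is at most $(\sigma^2/4+\sigma^2/2)I$.

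The event that exactly $s$ points have $\zeta=1-n/s$ and all others have $\zeta=1$ has probability
$$\varphi=\binom nsw^s(1-2w)^{n-s}\ge\Big(\frac s{16\lambda}\Big)^se^{-s/4}.$$
On this event, the values of $\zeta$ sum to zero.

(a) Take $s=1$ and a fixed unit vector $u$. On the event above, the sample mean has the same law under $\mathcal D_u$ and $\mathcal D_{-u}$. The Bayes error from the sample mean is thus at least $\varphi/2\ge c/\lambda$. Now apply (2), whose proof does not use the message length.

(c) Lemma B.2 applies with $a=(2\Delta/\sigma)(\zeta_1,\dots,\zeta_n)$, for which
$$A=\frac{4\lambda(n-s)}s\le4n\lambda\le d,\qquad\kappa=\frac A{n-1}\le\frac{4\lambda}s.$$
Since $A^2/d\le16$, the resulting exponent is at most $C(s\log(e\lambda/s)+\lambda B/s)$. Combine this with the two Gaussian families of Appendix B.2, and choose $s$ as in Appendix C.1. This gives $\operatorname{err}\ge e^{-C(1+\mathcal E)}$.

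It remains to check the coordinates. For typical $u$,
$$|\zeta-1|\,\Delta\|u\|_\infty\le2\sigma\sqrt{n\lambda(\log d)/d}\le\sigma/2,$$
because $n\lambda\le\sqrt d$ and $d$ is large. Each centered coordinate is therefore $\mathcal N(0,\sigma^2/4)$ plus an independent centered variable bounded by $\sigma/2$. It is $\sigma$-sub-Gaussian with variance at least $\sigma^2/4$, so its absolute skewness is bounded.

(b) Each machine sends one $\ell$-bit sketch of its sample mean $\bar z$, with radius $8\Delta\sqrt{d/\lambda}$. If $\bar z$ lies outside that ball, it sketches $0$. Put $y=\bar z-\theta_j^*$. Since $\Delta\le\sigma$, Bernstein's inequality gives, for every unit vector $v$,
$$\mathbb P(|\langle y,v\rangle|>x\Delta)\le2e^{-\lambda\min\{x,x^2\}/2}.\tag{4}$$

For $g\sim\mathcal N(0,I_d)$, the event $\{g_1\ge\sqrt\lambda,\ \sum_{l>1}g_l^2\le2d\}$ has probability at least $e^{-\lambda}$. By rotation invariance, an independent uniformly random unit vector $v$ therefore satisfies $\langle y,v\rangle\ge\|y\|\sqrt{\lambda/(3d)}$ with conditional probability at least $e^{-\lambda}$. Using (4) with $x=4$, we get
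$$\mathbb P\big(\|y\|>7\Delta\sqrt{d/\lambda}\big)\le2e^{-\lambda}.$$
So $\bar z$ lies in the sketching ball except with probability $2e^{-\lambda}$.

Claim A.1 and (4), each at accuracy $\Delta/40$, now give the conclusion of Lemma A.2 with $\mathcal E$ replaced by $\lambda\min\{1,B\}$. Appendix A.2 applies without change. ∎
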